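# Uniformly valid causal inference after double selection without sample splitting: an $n^{2/3}$ sparsity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double-selection outcome regression estimator averages least squares predictions based on the covariates selected for the outcome or for the treatment. Moosavi, Häggström and de Luna gave high-level conditions under which its bias is $o(n^{-1/2})$, but no distributional result. We show that, with lasso selection for the outcome and no sample splitting, the estimator differs from a sample mean by a term of order
$$\sqrt{s_Ys_T}\,\ell/n+(s_Y\ell/n)^{3/2}\log n,$$
where $s_Y$ and $s_T$ are the two sparsities and $\ell=\log(p\vee n)$. Confidence intervals that ignore the selection step are therefore uniformly valid under a product rate condition for $s_Y$ almost as large as $n^{2/3}$, for general sub-Gaussian covariates. The first term is sharp, and the second is sharp up to logarithms: above $n^{2/3}$, root-$n$ consistency can fail even in a randomised experiment. For exactly sparse models with weakly dependent covariates, the product condition can also be relaxed. The proofs rest on a total variation stability property of the lasso.

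## 1. Introduction

When an observational study records more covariates than units, the adjustment set is usually chosen from the data. Inference that ignores this choice can fail badly (Leeb and Pötscher, 2005). A common remedy is the double selection of Belloni, Chernozhukov and Hansen (2014), which keeps every covariate that predicts the outcome or the treatment and then refits by least squares on the same sample.

Moosavi, Häggström and de Luna (2021), hereafter MHL, studied the version of this procedure that allows heterogeneous effects. Their Theorem 1 and Corollary 1 bound its bias under a product rate condition and a further high-level condition. In their simulations the estimator has good coverage and is less variable than doubly robust competitors. They nevertheless describe it as not asymptotically linear, and place it between superefficient and uniformly valid procedures.

We show that the estimator is asymptotically linear and uniformly valid, and we find the order of its worst-case bias up to logarithms. The difficulty is that the same outcomes are used to select and to refit. Bounds that hold simultaneously over all sparse models handle this only when $s_Y\log p=o(\sqrt n)$. We pass this barrier by showing that the lasso solution is nearly independent of the covariates and treatment of any one unit, even though the selected set is a discontinuous function of the data. The resulting exponent $2/3$ cannot be increased.

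Section 2 sets out the earlier results. Section 3 contains the expansion and its consequences for inference. Section 4 analyses two designs, one of which shows sharpness, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Inference after double selection: a review

We observe $n$ independent copies of $(X,T,Y)$, whose law may change with $n$. The treatment $T$ is binary, and $X\in\mathbb R^p$ has first coordinate $1$. Put
$$e(X)=P(T=1\mid X),\qquad m(X)=E(Y\mid X,T=1),\qquad \epsilon=Y-m(X).$$
Under no unobserved confounding and $e>0$, the mean outcome under treatment is $\tau=E\,m(X)$. Like MHL we treat this parameter. Subtracting the expansions for the two arms gives one for the average causal effect.

Write $E_n$ for the sample mean and $\mathcal D=(X_i,T_i)_{i\le n}$ for the design. Let $\langle f,g\rangle=E_n[Tfg]$ and $\|f\|^2=\langle f,f\rangle$, and put $\Sigma=E[TXX']$ and $\hat\Sigma=E_n[TXX']$. For $S\subseteq\{1,\dots,p\}$, $M_Sf$ is the residual from regressing $f$ on $X_S$ among the treated. The matrix $\Sigma_S^{-1}$ is $(\Sigma_{SS})^{-1}$ padded with zeros to size $p\times p$, and likewise $\hat\Sigma_S^{-1}$. The Euclidean norm is $|\cdot|$.

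### 2.1 The product rate condition

Let $\bar\beta=\hat\Sigma_S^{-1}\langle X,m\rangle$ for the selected set $S$. Theorem 1 of MHL states that the bias is $o(n^{-v})$ if
$$\text{(i)}\ \ E_n[(1-T/e)(X'\bar\beta-m)]=o_P(n^{-v}),\qquad \text{(ii)}\ \ \|M_S(1/e)\|\,\|M_Sm\|=o_P(n^{-v}).$$
Their Corollary 1 takes $v=1/2$ when $s_Ys_T\log^{3+\delta}(p\vee n)=o(n)$ for some $\delta>0$, and refers to Farrell (2015) for (i). It selects for the treatment by a lasso regression of the unobserved variable $1/e$. The proof treats the errors as centred given $S$, which is justified when $S$ does not depend on the outcomes. The analysis below accounts for that dependence.

### 2.2 Results with and without sample splitting

With cross-fitting, doubly robust estimators are valid under a product condition alone (Chernozhukov et al., 2018). Other constructions based on splitting need only one nuisance model to have sparsity $o(\sqrt n/\log p)$, with varying restrictions on the other (Bradic, Wager and Zhu, 2019; Liu, Wang and Wang, 2023). These results concern different estimators.

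Without splitting, Belloni, Chernozhukov and Hansen (2014), Bloniarz et al. (2016) and Athey, Imbens and Wager (2018) all require $s_Y\log p=o(\sqrt n)$. Larger $s_Y$ has been reached for Gaussian covariates (Wager et al., 2016; Javanmard and Montanari, 2018; Bellec and Zhang, 2022). In the last of these, $n^{2/3}$ is the sparsity above which the debiased lasso can need a degrees-of-freedom adjustment.

Chen, Syrgkanis and Austern (2022) avoid splitting when one observation moves the fitted function by $o(n^{-1/2})$. A refitted lasso, however, can jump by order $\sqrt{\log p/n}$ whenever a covariate enters or leaves. For recent work without splitting in other settings, see Chen and Chiang (2026) and Jain, Braun and Imaizumi (2026). Wüthrich and Zhu (2023) study the bias caused by confounders that both lassos miss.

We know of no earlier distributional result for same-sample double selection with $s_Y\gg\sqrt n$ under general sub-Gaussian designs and without conditions on signal strength.

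## 3. Uniform validity of the double-selection outcome regression estimator

Let $\ell\ge\log(p\vee n)$ and $\lambda=\lambda_0\sqrt{\ell/n}$. The usual choice is $\ell=\log(p\vee n)$, and larger values cover larger penalties. The outcome lasso is
$$\hat b\in\arg\min_b\ \tfrac12\|Y-X'b\|^2+\lambda\sum_{j\ge2}|b_j|.$$
Write $S(b)=\{1\}\cup\operatorname{supp}(b)$ and $S_Y=S(\hat b)$. Given a set $S_T$ selected for the treatment, the estimator of MHL is
$$S=S_Y\cup S_T,\qquad \hat\beta=\hat\Sigma_S^{-1}\langle X,Y\rangle,\qquad \hat\tau=E_n[X'\hat\beta].$$
So that its expectation exists, we truncate $\hat\tau$ to $[-n,n]$ and set it to $0$ if $\hat\Sigma_{SS}$ is singular.

For integers $s_Y,s_T\ge1$ put
$$r_Y=\sqrt{s_Y\ell/n},\qquad r_T=\sqrt{s_T\ell/n},\qquad r_+=r_Y\vee r_T,\qquad r_-=r_Y\wedge r_T.$$
We assume throughout that $r_+^2\log n\to0$. Fix constants $\kappa,K\ge2$.

**Assumption 1 (Covariates and errors).**

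(a) For all unit vectors $v$, $E\exp\{(v'X)^2/\kappa^2\}\le2$ and $v'\Sigma v\ge1/\kappa$.

(b) $E[\exp(\epsilon^2/\kappa^2)\mid X,T=1]\le2$. For some measurable function $c$, the law of $\epsilon$ given $X=x$ and $T=1$ is at least $1/\kappa$ times Lebesgue measure on $[c(x)-1/\kappa,\,c(x)+1/\kappa]$.

**Assumption 2 (Outcome model).** $E\,m^4\le\kappa$ and $m=X'\beta+R$, where $\beta$ has at most $s_Y$ nonzero entries, $ER^2\le\kappa r_Y^2$ and $P(E_nR^2>\kappa r_Y^2)\le\kappa n^{-2}$.

**Assumption 3 (Treatment selection).**

(a) A function $\alpha(X)$ satisfies $E\exp(\alpha^2/\kappa^2)\le2$, $E[(1-T\alpha)X]=0$ and $E[(1-T\alpha)m]=0$.

(b) $S_T$ is a function of $\mathcal D$, and the event $\mathcal T=\{|S_T|\le Ks_T,\ \|M_{S_T}\alpha\|\le Kr_T\}$ has probability at least $1-\pi_n$.

The covariates may be discrete and dependent. The errors may be skewed and heteroscedastic, and may have atoms.

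Under strict overlap, Assumption 3(a) holds with $\alpha=1/e$, which is the case considered by MHL. If $m$ is linear, it also holds with $\alpha=X'\Sigma^{-1}EX$, whatever the propensity score.

A feasible choice in Assumption 3(b) is $S_T=S(\hat\gamma)$, where
$$\hat\gamma\in\arg\min_\gamma\ \tfrac12\gamma'\hat\Sigma\gamma-\gamma'E_nX+\lambda\sum_{j\ge2}|\gamma_j| \tag{3.1}$$
is the Riesz lasso of Chernozhukov, Newey and Singh (2022). We put $\hat\gamma=0$ if no minimiser exists. Suppose that $\|\alpha-X'\gamma\|\le\kappa r_T$ with probability $1-O(n^{-2})$ for an $s_T$-sparse $\gamma$. Lemma 1 then gives Assumption 3(b), for a suitable $K$, with $\pi_n=O(n^{-2})$.

In all statements, $\lambda_0$ exceeds a constant depending only on $\kappa$, and $n$ is sufficiently large. Constants $C$ depend only on $(\kappa,K,\lambda_0)$, so all bounds are uniform over the laws and selection rules allowed. Define
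$$\psi=m(X)-\tau+T\alpha(X)\epsilon,\qquad V=E\psi^2.$$

**Theorem 1.** Under Assumptions 1–3,
$$E\big[\,|\hat\tau-\tau-E_n\psi|\,1_{\mathcal T}\big]\le C\,(r_Yr_T+r_Y^3\log n),$$
and
$$|E\hat\tau-\tau|\le C\,(r_Yr_T+r_Y^3\log n+n\pi_n).$$

Condition (i) is not assumed, and the first bound controls the whole remainder rather than only its mean. The main ingredient is the following result. Let $\hat b^{(i)}$ be the lasso computed with the $i$th term of the sum of squares deleted.

**Proposition 1.** Under Assumptions 1 and 2, the total variation distance between the laws of $(\mathcal D,\hat b)$ and $(\mathcal D,\hat b^{(i)})$ is at most $Cs_Y\ell/n$ for every $i$.

The effect of unit $i$ on the lasso can be undone by a small shift of the other units' errors. This shift changes their density by a relative amount of order $r_Y$. The leading term is proportional to $\epsilon_i$ and averages out, which leaves $r_Y^2$. Since the bound is in total variation, it passes to discontinuous functions of $\hat b$, such as its support.

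For exactly sparse models the product term can be reduced. Let
$$\Lambda=\max_{A\ni1,\ |A|\le n}\ \max_j\sum_k\big|(\Sigma\Sigma_A^{-1})_{jk}\big|.$$
This is the largest $\ell_1$ norm of the coefficients when one covariate is regressed on a set of covariates among the treated. It equals $1$ for diagonal $\Sigma$, and is bounded when $\Sigma$ is block diagonal with bounded blocks. Javanmard and Montanari (2018) use a related quantity for Gaussian designs.

**Theorem 2.** Suppose Assumptions 1, 2 and 3(a) hold with $R=0$ and $\alpha=X'\gamma$ for an $s_T$-sparse $\gamma$. Let $S_T$ be obtained from (3.1). Then
$$E|\hat\tau-\tau-E_n\psi|\le C\big(\Lambda r_-^2+r_Yr_T^2+r_Y^3\log n+r_+n^{-1/2}\big).$$

For inference, let $\hat\alpha_S=X'\hat\Sigma_S^{-1}E_nX$. These are the weights implicit in least squares (see Robins et al., 2007). The sandwich variance that ignores selection is
$$\hat V=E_n\big[\{X'\hat\beta-\hat\tau+T\hat\alpha_S(Y-X'\hat\beta)\}^2\big].$$

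**Corollary 1.** Suppose that $s_Y^3\ell^3\log^2n=o(n^2)$ and that one of the following holds:

(a) Assumptions 1–3, with $\pi_n\to0$ and $s_Ys_T\ell^2=o(n)$;

(b) the conditions of Theorem 2, with $\Lambda$ bounded, $(s_Y\wedge s_T)\ell=o(\sqrt n)$ and $s_Ys_T^2\ell^3=o(n^2)$.

Then, uniformly over the laws allowed, $\hat V-V\to0$ in probability and
$$\sup_u\Big|P\big(\sqrt n(\hat\tau-\tau)/\hat V^{1/2}\le u\big)-\Phi(u)\Big|\to0.$$
The bias is uniformly $o(n^{-1/2})$ in case (b), and in case (a) if $\pi_n=o(n^{-3/2})$.

When $\alpha=1/e$, $V$ is the semiparametric efficiency bound (Hahn, 1998). For $\ell\asymp\log n$, case (b) covers $(s_Y,s_T)=(n^{0.65},n^{0.49})$ and $(n^{0.49},n^{0.75})$. The product condition fails polynomially in both.

## 4. Two designs

### 4.1 A design attaining the bounds

Let $3\le s_Y\le p$, let $s$ be the largest odd integer with $2s+1\le s_Y$, and let $0\le\delta\le r_T$. The covariates are the constant, two blocks $Z,U\in\mathbb R^s$, and $p-2s-1$ independent random signs. The block $Z$ takes values in $\{-1,1\}^s$. With $W=s^{-1/2}\sum_jZ_j$, its probability mass function is $2^{-s}(1+\delta\operatorname{sgn}W)$. With further independent random signs $\zeta_j$, set
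$$U_j=\big(1+\tfrac12\operatorname{sgn}W\big)^{1/2}\zeta_j,\qquad \frac1e=2+2\delta\operatorname{sgn}W,\qquad m=9\lambda\sum_jU_j+\frac\lambda4\sum_jZ_j.$$
The error is standard normal and independent of $(X,T)$. Take $\alpha=1/e$ and $S_T=\{1\}$.

Then $P(T=1)=1/2$, $Z$ is uniform among the treated, and $\Sigma=I/2$. The covariates are bounded and the outcome model is exactly sparse. Assumptions 1–3 hold with $\pi_n=0$ once $\kappa$ exceeds an absolute constant.

**Theorem 3.** In this design there are positive numbers $b_n\asymp r_Y(\delta+s_Y/n)$ such that
$$E\hat\tau-\tau=-b_n\{1+o(1)\}+O(n^{-1}),$$
$$\hat\tau-\tau=E_n\psi-b_n\{1+o_P(1)\}+o_P(n^{-1/2}).$$

Taking $\delta=r_T$ gives a bias of order $r_Yr_T+r_Y^3/\ell$. Over the laws and selection rules of Theorem 1, the first term is therefore sharp, and the second is sharp up to a factor $\ell\log n$. In particular, let $\ell\asymp\log n$, $\pi_n=O(n^{-2})$, $s_Y\asymp n^y$ and $s_T\asymp n^t$ with $0\le y,t<1$. The worst-case bias is then $n^{-v+o(1)}$, where
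$$v=\min\Big\{1-\frac{y+t}2,\ \frac{3(1-y)}2\Big\}.$$

Taking $\delta=0$ gives a randomised experiment. If $s_Y^3\ell/n^2\to\infty$, then $\sqrt n(\hat\tau-\tau)\to-\infty$ in probability. With $s_Y\asymp n^{3/4}$, $s_T=1$ and $p=n$, the sparsity and product conditions of MHL hold, and the left side of (ii) is zero. Those conditions thus do not imply (i), and any regularity conditions supporting their Corollary 1 must exclude this example.

The bias arises because leverage is correlated with the omitted part of the outcome model. This mechanism is known for regressions with many prespecified covariates (Cattaneo, Jansson and Ma, 2019; Lei and Ding, 2021).

### 4.2 Gaussian covariates and a logistic propensity score

In practice MHL select $S_T$ by a logistic lasso, although $1/e$ is then not linear. Suppose that $m$ is linear, that the nonconstant covariates are centred Gaussian, and that $e=\operatorname{expit}(X'\theta)$. Write $X'\theta=\theta_1+\varsigma W$ with $W$ standard normal. Choose $\alpha=c_0+c_1W$ so that $1-T\alpha$ is orthogonal to $1$ and $W$.

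The residual of $X$ on $(1,W)$ is centred and independent of $(W,T)$, as in Brillinger (1982). Hence the moment equations in Assumption 3(a) hold. Assumption 1(a) and Stein's identity give $|c_0|+|c_1|\le C$ and $|c_1|\le C|E[eW]|\le C\varsigma$. So $\alpha$ is an affine function of $X'\theta$ with bounded slope.

Any fit $\hat\theta$ based on $\mathcal D$, with $O(s_T)$ nonzero entries and $\|X'(\hat\theta-\theta)\|=O(r_T)$, therefore gives an admissible set $S(\hat\theta)$. These are the usual forms of guarantee for the logistic lasso.

With constant error variance $\sigma^2$, we get $V=\operatorname{var}(m)+\sigma^2E[T\alpha^2]$, where
$$E[T\alpha^2]=c_0=E[1/e]-E[T(1/e-\alpha)^2].$$
In the treatment model simulated by MHL, $\theta_1=0$ and $\varsigma^2\approx6.46$. Then $E[1/e]=1+\exp(\varsigma^2/2)\approx26.3$, whereas
$$c_0=\frac2{1-4(E[eW])^2}\le\frac2{1-2/\pi}<5.6.$$
The lower variability they observed is thus compatible with uniform validity. The gain comes from linearity of the outcome model.

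## 5. Discussion

Under a product rate condition, double selection followed by least squares on the same sample gives uniformly valid inference for outcome sparsity up to $n^{2/3}$, apart from logarithms. Above that level it can fail. The threshold belongs to this estimator, since cross-fitted doubly robust estimators are not subject to it.

Our regularity conditions are not nested with those of Farrell (2015), and the penalty level is nonrandom. Purely discrete outcomes are excluded by Assumption 1(b), although the proof of Theorem 1 uses the continuous component only when $s_T<s_Y$. We have not determined the exact logarithmic factor in the cubic term, or whether the term $r_Yr_T^2$ in Theorem 2 is necessary.

## Appendix

### A.1 Preliminary bounds

Put $\xi=E_n[(1-T\alpha)X]$ and $\eta=\langle X,\epsilon\rangle$. Let $\mathcal E$ be the event, determined by $\mathcal D$, on which the following hold.

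- **(D1)** $\|(\hat\Sigma-\Sigma)_{AA}\|_{\rm op}\le C\sqrt{|A|\ell/n}$ whenever $|A|\le n/\ell$.
- **(D2)** $\max_i|X_i|_\infty\le C\sqrt\ell$, $\ \max_i|\alpha(X_i)|\le C\sqrt{\log n}$, $\ |\xi|_\infty\le\lambda/8$ and $E_nR^2\le\kappa r_Y^2$.
- **(D3)** $\sum_{i\in I}(v'X_i)^2\le C(k\ell+|I|\log n)$ for all $I\subseteq\{1,\dots,n\}$, all $k\ge1$ and all $k$-sparse unit vectors $v$.

Both $\mathcal E$ and $\{|\eta|_\infty\le\lambda/8\}$ have probability at least $1-Cn^{-2}$. For (D1), (D2) and $\eta$, use Assumption 2, sub-Gaussian tail bounds and Bernstein's inequality for sub-exponential variables (Vershynin, 2018, Chapter 2). In (D1), take a union over at most $p^k$ supports of size $k$ and a $1/4$-net of size $9^k$ on each. For (D3), use $E\exp\{\sum_{i\in I}(v'X_i)^2/\kappa^2\}\le2^{|I|}$, the same nets, and a union over at most $n^{|I|}$ sets of each size.

On $\mathcal E$, principal blocks of $\hat\Sigma$ of size $k\le C(s_Y+s_T)$ have eigenvalues in $[1/C,C]$. Their inverses differ from the population inverses by at most $C\sqrt{k\ell/n}$.

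We also use the sub-Gaussian maximal inequality. If vectors $f_A$ are determined by $\mathcal D$ and $\|f_A\|\le\rho$, then
$$E\Big[\max_{|A|\le Cs_Y}|\langle f_A,\epsilon\rangle|\ \Big|\ \mathcal D\Big]\le C\rho\,r_Y.\tag{A.1}$$

The next lemma is a version of standard lasso bounds (Bickel, Ritov and Tsybakov, 2009; Belloni and Chernozhukov, 2013).

**Lemma 1.** Assume (D1), and let $s\le s_Y\vee s_T$ be a positive integer. Suppose $|z|_\infty\le\lambda/4$ and $\|h-X'b_0\|\le C\lambda\sqrt s$ for an $s$-sparse $b_0$. Then
$$\tfrac12\|h-X'b\|^2-z'b+\lambda\sum_{j\ge2}|b_j|$$
has a unique minimiser $b$, and $|b-b_0|+\|h-X'b\|\le C\lambda\sqrt s$. Moreover, the set
$$A(b)=\{1\}\cup\{j:|\langle X_j,h-X'b\rangle|>\lambda/2\}$$
contains $S(b)$ and has at most $Cs$ elements.

*Proof.* Let $b$ have objective value at most that of $b_0$, and put $d=b-b_0$. Then
$$\tfrac12\|h-X'b\|^2+\tfrac34\lambda|d|_1\le\tfrac12\|h-X'b_0\|^2+2\lambda|d_{S(b_0)}|_1\le C\lambda^2s+C\lambda\sqrt s\,|d|.$$
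If $|d|\ge\lambda\sqrt s$, this gives $|d|_1\le C\sqrt s|d|$ and $\|X'd\|^2\le C\lambda\sqrt s|d|$. Split $d$ into blocks of $s$ entries in order of decreasing magnitude. Their norms sum to at most $|d|+|d|_1/\sqrt s\le C|d|$. Applying (D1) to pairs of blocks yields $\|X'd\|^2\ge|d|^2/(2\kappa)$. Hence $|d|\le C\lambda\sqrt s$ in every case. This proves existence and the error bounds.

If $j\ge2$ and $b_j\ne0$ at a minimiser, then $|\langle X_j,h-X'b\rangle+z_j|=\lambda$, so $j\in A(b)$. Any $A'\subseteq A(b)\setminus\{1\}$ with $|A'|\le n/\ell$ satisfies
$$|A'|\lambda^2/4\le\|\hat\Sigma_{A'A'}\|_{\rm op}\|h-X'b\|^2\le C\lambda^2s.$$
Since $s=o(n/\ell)$, we get $|A(b)|\le Cs$. Two minimisers have the same fitted values among the treated and are both sparse, so they coincide by (D1). ∎

The outcome lasso is the case $(h,z)=(m,\eta)$, and (3.1) is the case $(h,z)=(\alpha,\xi)$.

### A.2 Proof of Proposition 1

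We use the splitting device of Nummelin (1978). The use of lasso optimality conditions as a change of variables appears, for another purpose, in Zhou (2014).

*Step 1: a smooth component of the errors.* The outcomes of untreated units play no role. We may therefore draw $\epsilon_k$ for every unit from the conditional law in Assumption 1(b). Let $f_0(v)=\frac{15}{16}(1-v^2)^2$ on $(-1,1)$. That assumption lets us write, for $k\ne i$,
$$\epsilon_k=D_k\{c(X_k)+v_k/\kappa\}+(1-D_k)\epsilon_k'.$$
Here $D_k\sim\text{Bernoulli}(\kappa^{-2})$, $v_k\sim f_0$ and $(X_k,T_k,\epsilon'_k)$ are independent.

Let $\mathbf X$ have rows $D_kT_kX_k'/\kappa$ for $k\ne i$. Let $\check\Sigma$ and $\check\eta$ be $\hat\Sigma$ and $\eta$ with the $i$th summand deleted. Let $\mathcal E_i$ be the event on which:

- (D1) holds for $\check\Sigma$, and for $\mathbf X'\mathbf X/n$ with $\kappa^{-4}\Sigma$ in place of $\Sigma$;
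- the bounds on $X_k$ and $R$ in (D2) hold for the units $k\ne i$.

This event does not involve unit $i$, and $P(\mathcal E_i^c)\le Cn^{-2}$.

Condition on $\mathcal D$ and $(D_k,\epsilon_k')_{k\ne i}$, and suppose $\mathcal E\cap\mathcal E_i$ holds. What remains random is $t=\epsilon_i$ and the independent vector $v=(v_k)_{k\ne i}$, with density $F(v)=\prod_kf_0(v_k)$. Write
$$b=\hat b^{(i)}(v),\qquad x=T_iX_i,\qquad r=T_i\{m(X_i)-X_i'b\},$$
$$G=\{v\in(-1,1)^{n-1}:\ |\check\eta|_\infty\le\lambda/8,\ |r|\le1\}.$$

*Step 2: a shift that preserves the solution.* For $v\in G$, let $A=A(b)$ be the set in Lemma 1 for the sample without unit $i$. Define
$$w=\mathbf X_A(\mathbf X_A'\mathbf X_A)^{-1}x_A,\qquad \Psi_t(v)=v-(t+r)w.$$
The quantities $A$, $w$ and $r$ depend on $v$ only through $b$. We have $|A|\le Cs_Y$, hence $|w|\le Cr_Y$ and $|\mathbf X'w|_\infty\le C\sqrt{s_Y\ell}$.

Fix $|t|\le t_0=C\sqrt\ell$, and consider the full sample with errors given by $(\Psi_t(v),t)$. Its score $\langle X,Y-X'b\rangle$ equals the score of the original leave-one-out problem plus
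$$n^{-1}(t+r)(x-\mathbf X'w).$$
This vector vanishes on $A$, and its entries are $O(r_Y\lambda)=o(\lambda)$. Outside $A$, the coefficients of $b$ vanish and the leave-one-out scores are at most $\lambda/2+\lambda/8$ in absolute value. Thus $b$ satisfies the optimality conditions of the full problem. The noise vector $\eta$ of that problem has entries at most $\lambda/8+o(\lambda)$ in absolute value, so its solution is unique by Lemma 1. Consequently
$$\hat b(\Psi_t(v),t)=\hat b^{(i)}(v),\qquad v\in G.\tag{A.2}$$

By (A.2), $\Psi_t(v)$ determines $b$, hence $(t+r)w$, hence $v$. So $\Psi_t$ is injective on $G$.

Partition $G$ into finitely many Borel sets according to $A$ and the signs of $b$. On each piece $J=S(b)$ is fixed, and $b_J=(n\check\Sigma_{JJ})^{-1}\mathbf X_J'v+\text{const}$. So $\Psi_t$ is affine on each piece. Since $J\subseteq A$, we have $\mathbf X_J'w=x_J$, and the determinant is
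$$1+x_J'(n\check\Sigma_{JJ})^{-1}\mathbf X_J'w=1+x_J'(n\check\Sigma_{JJ})^{-1}x_J\ge1.$$
Changing variables on each piece gives, for every Borel set $B$ and still conditionally,
$$P(\hat b\in B\mid t)\ge\int_G1\{\hat b^{(i)}(v)\in B\}\,F(\Psi_t(v))\,dv.\tag{A.3}$$

*Step 3: the cost of the shift.* Put $\phi_k=(\log f_0)'(v_k)$ and $H(u)=\sum_ku_k^2/(1-|v_k|)^2$. For every $u$,
$$F(v-u)/F(v)\ge1-u'\phi-(u'\phi)^2-8H(u).\tag{A.4}$$
If $H(u)>1/4$, the right side is negative. Otherwise $|u_k|\le(1-|v_k|)/2$ for all $k$. Then (A.4) follows from Taylor's formula, the bound $(\log f_0)''(y)\ge-4/(1-|y|)^2$, and $\exp(y)\ge1+y$.

Choose the constant in $t_0$ so that $P(|t|>t_0)\le n^{-2}$ and $|E[t1\{|t|\le t_0\}]|\le n^{-1}$. This is possible because $t$ is conditionally centred and sub-Gaussian. Insert $u=(t+r)w$ in (A.4) and integrate (A.3) over $|t|\le t_0$. Since $G$, $r$ and $w$ do not depend on $t$,
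$$P(\hat b\in B)\ge\int_G1\{\hat b^{(i)}(v)\in B\}(1-\Delta)F(v)\,dv,\tag{A.5}$$
where $\Delta=C\{n^{-2}+r^2+(w'\phi)^2+H(w)\}$.

*Step 4: averaging over unit $i$.* The event $\mathcal E_i'=\mathcal E_i\cap\{|\check\eta|_\infty\le\lambda/8\}$ and the quantities $b$, $A$, $\mathbf X$ and $v$ are independent of $(X_i,T_i)$. Let $E_i$ integrate over $(X_i,T_i)$ only. On $\mathcal E_i'$, Assumptions 1(a) and 2 and Lemma 1 give
$$E_ir^2\le Cr_Y^2,\qquad E_iw_k^2\le\frac{Cs_Y\ell}{n^2},\qquad E_i(w'\phi)^2\le\frac{Cs_Y}{n^2}|\mathbf X'\phi|_\infty^2.$$
Both $E(1-|v_k|)^{-2}$ and $E\phi_k^2$ are finite. The $\phi_k$ are symmetric and independent of $\mathbf X$. Given $(|\phi_k|)_k$, each entry of $\mathbf X'\phi$ is therefore centred sub-Gaussian with variance proxy $C|\phi|^2$. It follows that $E|\mathbf X'\phi|_\infty^2\le Cn\ell$. Hence
$$E[\Delta1_{\mathcal E_i'}]\le Cr_Y^2,\qquad P(\mathcal E_i',\,|r|>1)\le Cr_Y^2.$$
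Now let $B$ depend on $\mathcal D$ and take expectations in (A.5). For every measurable set $\mathcal B$,
$$P\{(\mathcal D,\hat b)\in\mathcal B\}\ge P\{(\mathcal D,\hat b^{(i)})\in\mathcal B\}-Cr_Y^2.\qquad∎$$

### A.3 Proof of Theorem 1

We first turn Proposition 1 into a maximal inequality. The exponential weighting follows the monitor argument of Bassily et al. (2016).

**Lemma 2.** Let $u_1(\cdot),\dots,u_N(\cdot)$ be nonrandom measurable maps whose values are $Cs_Y$-sparse vectors of norm at most $1$. If $\log N\le Cs_Y\ell$, then
$$E\Big[1_{\mathcal E}\max_k|\xi'u_k(\hat b)|\Big]\le C\Big\{\sqrt{\log(2N)/n}+r_Y^2\log n\Big\}.$$

*Proof.* Truncate each of $1-T\alpha$ and $X'u_k(b)$ to $[-L,L]$, where $L$ is a large multiple of $\sqrt{\log n}$. For fixed $b$, the product of the truncated variables has mean $O(1/n)$ by Assumption 3(a). Let $f_k(X,T,b)$ be this product, centred. Then $Ef_k^2\le C$ and $|f_k|\le M:=2L^2$.

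On $\mathcal E$ the first factor is never truncated in the sample. Let $I=\{i:|X_i'u_k|>L\}$. Since $|I|\le L^{-2}\sum_{i\in I}(X_i'u_k)^2$, (D3) gives $\sum_{i\in I}(X_i'u_k)^2\le Cs_Y\ell$. Truncation therefore changes the sample mean by at most $n^{-1}L\sum_{i\in I}|X_i'u_k|\le Cr_Y^2$.

Add the functions $-f_k$ to the family. Write $f_{ki}=f_k(X_i,T_i,\hat b)$ and $G_k=\sum_if_{ki}$. For $0<\theta\le1/M$, define probability weights $\omega_k\propto\exp(\theta G_k)$ and $\omega_k^i\propto\exp\{\theta(G_k-f_{ki})\}$. The entropy of $\omega$ is at most $\log(2N)$, so
$$\max_kG_k\le\theta^{-1}\log(2N)+\sum_i\sum_k\omega_kf_{ki}.$$
Tilt $\omega^i$ by $\exp(yf_{ki})$ for $0\le y\le\theta$. The weights increase by a factor of at most $\exp(2)<8$, and the derivative of the tilted mean is the tilted variance. Therefore
$$\sum_k\omega_kf_{ki}\le\sum_k\omega_k^i(f_{ki}+8\theta f_{ki}^2).$$
The right side is a function of $(\mathcal D,\hat b)$, bounded in absolute value by $9M$. If $\hat b$ is replaced by $\hat b^{(i)}$, the pair $(\omega^i,\hat b^{(i)})$ is independent of $(X_i,T_i)$, and the expectation is at most $C\theta$. Proposition 1 now gives
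$$n^{-1}E\max_kG_k\le\frac{\log(2N)}{n\theta}+C\theta+CMr_Y^2.$$
Take $\theta=\min\{1/M,\sqrt{\log(2N)/n}\}$. ∎

*Reduction.* Let $\mathcal G=\mathcal E\cap\mathcal T\cap\{|\eta|_\infty\le\lambda/8\}$ and $\mathrm{Rem}=E_n[X'\hat\beta]-\tau-E_n\psi$. Truncation to $[-n,n]$ is $1$-Lipschitz. It moves $\tau+E_n\psi$ by at most $C/n$ in mean, because that variable has a bounded second moment. So the event $\mathcal T\setminus\mathcal G$ contributes $O(1/n)$ to $E|\hat\tau-\tau-E_n\psi|$, and $\mathcal T^c$ contributes at most $2n\pi_n+C/n$. It suffices to bound $E[|\mathrm{Rem}|1_{\mathcal G}]$. All bounds below are on $\mathcal G$, and "in mean" refers to the expected absolute value on this event.

By Lemma 1, $|S_Y|\le Cs_Y$ and $\|M_Sm\|\le Cr_Y$. Hence $|\bar\beta-\beta|\le Cr_Y$. Direct calculation gives
$$\mathrm{Rem}=\xi'(\hat\beta-\beta)-E_n[(1-T\alpha)R]-\langle\alpha,Y-X'\hat\beta\rangle.\tag{A.6}$$

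*The last two terms.* The last inner product equals $\langle M_S\alpha,M_Sm\rangle+\langle M_S\alpha,\epsilon\rangle$. It is at most $Cr_Yr_T$ in mean, by the Cauchy–Schwarz inequality and (A.1) with $f_A=M_{A\cup S_T}\alpha$.

The middle term is centred by Assumption 3(a). Assumptions 1 and 2 give $|\beta|\le C$ and $ER^4\le C$. Splitting according to whether $|\alpha|\le C\sqrt{\log n}$ gives $E[(1-T\alpha)^2R^2]\le Cr_Y^2\log n$. So this term is also at most $Cr_Yr_T$ in mean.

*The first term when $s_Y\le s_T$.* Write it as
$$\xi'(\bar\beta-\beta)+\langle X'\hat\Sigma_S^{-1}\xi,\epsilon\rangle.$$
The restriction of $\xi$ to any set of size $Cs_T$ has norm at most $Cr_T$. The first summand is thus at most $Cr_Yr_T$. The second has the same bound in mean, by (A.1) with $f_A=X'\hat\Sigma_{A\cup S_T}^{-1}\xi$.

*The first term when $s_T<s_Y$.* Let $g=\langle X,Y-X'\hat b\rangle$. Let $z(b)$ be the sign vector of $b$ with its first entry set to zero. Optimality gives $|g|_\infty\le\lambda$, and $g=\lambda z(\hat b)$ on $S_Y$. The least squares fit on $S_Y$ is therefore $\hat\beta^0=\hat b+\lambda\hat\Sigma_{S_Y}^{-1}z(\hat b)$. By (D1) and (D2),
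$$\xi'(\hat\beta^0-\beta)=\xi'd(\hat b)+O(r_Y^3),\qquad d(b)=b-\beta+\lambda\Sigma_{S(b)}^{-1}z(b).$$
The map $d$ is nonrandom. Set it to zero unless $|S(b)|\le Cs_Y$ and $|b-\beta|\le Cr_Y$, which changes nothing on $\mathcal G$. Lemma 2 with $N=1$, applied to $d/(Cr_Y)$, bounds $\xi'd(\hat b)$ in mean by $Cr_Y(n^{-1/2}+r_Y^2\log n)$.

Next put $Q_A=I-\hat\Sigma\hat\Sigma_A^{-1}$ and $q=Q_{S_Y}g=\langle X,Y-X'\hat\beta^0\rangle$. The vector $q$ vanishes on $S_Y$ and satisfies $|q_{S_T}|\le Cr_Y$. Since $\hat\beta-\hat\beta^0=\hat\Sigma_S^{-1}q$,
$$|\xi'(\hat\beta-\hat\beta^0)|\le|q_{S_T}|\big\{|(\Sigma_S^{-1}\xi)_{S_T}|+Cr_Y^2\big\}.$$
Apply Lemma 2 to the maps $b\mapsto\kappa^{-1}\Sigma_{S(b)\cup J}^{-1}v$, set to zero for the same $b$ as before. Here $|J|\le Ks_T$, and $v$ ranges over a $1/2$-net of the unit vectors supported on $J$. Then $\log N\le Cs_T\ell$, so $|(\Sigma_S^{-1}\xi)_{S_T}|$ is at most $C(r_T+r_Y^2\log n)$ in mean.

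Consequently, for any nonrandom $\bar q\le Cr_Y$ that bounds $|q_{S_T}|$ on $\mathcal G$,
$$E\big[1_{\mathcal G}|\xi'(\hat\beta-\beta)|\big]\le C\big(r_Yn^{-1/2}+\bar q\,r_T+r_Y^3\log n\big).\tag{A.7}$$
Taking $\bar q=Cr_Y$ completes the proof. ∎

### A.4 Proof of Theorem 2

On $\mathcal E$, Lemma 1 gives $|S_T|\le Cs_T$ and $|\hat\gamma-\gamma|\le Cr_T$, so $\mathcal T$ holds for a suitable $K$. The vector $\tilde g=E_nX-\hat\Sigma\hat\gamma$ satisfies $|\tilde g|_\infty\le\lambda$. As before, it suffices to bound $\mathrm{Rem}$ in mean on $\mathcal G$.

Put $\rho=\Lambda r_-+r_+^2$. If $|u|_\infty\le\lambda$, $1\in A$, $|A|\le C(s_Y\vee s_T)$ and $|J|\le C(s_Y\wedge s_T)$, then
$$|(Q_Au)_J|\le C\rho.\tag{A.8}$$
Indeed, with $\Sigma$ in place of $\hat\Sigma$, each entry is at most $(1+\Lambda)\lambda$, and $\Lambda\ge1$. By (D1), this replacement costs at most $Cr_+|u_A|\le Cr_+^2$.

Suppose first that $s_T<s_Y$. Since $Q_Sg$ vanishes on $S$,
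$$|\langle\alpha,Y-X'\hat\beta\rangle|=|(\gamma-\hat\gamma)'Q_Sg|\le Cr_T\rho.$$
By (A.8), we may take $\bar q=C(\rho\wedge r_Y)$ in (A.7). As $R=0$ and $r_T\rho\le\Lambda r_T^2+r_Y^3$, the claim follows from (A.6).

Suppose next that $s_Y\le s_T$. Since $E_n[X'\hat\beta]=\langle\hat\alpha_S,Y\rangle$,
$$\mathrm{Rem}=\langle\hat\alpha_S-\alpha,\epsilon\rangle-E_n[(1-T\hat\alpha_S)m].\tag{A.9}$$
We have $E_n[(1-T\hat\alpha_S)X]=Q_S\tilde g$, which vanishes on $S$. The last average in (A.9) thus equals $(\beta-\hat b)'Q_S\tilde g$, and is at most $Cr_Y\rho$ in absolute value.

For $|A|\le Cs_Y$,
$$\hat\alpha_{A\cup S_T}-\hat\alpha_{S_T}=X'\hat\Sigma_{A\cup S_T}^{-1}Q_{S_T}\tilde g,$$
which has norm at most $C\rho$ by (A.8). Hence (A.1) bounds $\langle\hat\alpha_S-\hat\alpha_{S_T},\epsilon\rangle$ in mean by $Cr_Y\rho$.

Finally, among the treated,
$$\hat\alpha_A-\alpha=X'\hat\Sigma_A^{-1}\xi-M_A\alpha.\tag{A.10}$$
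So $\hat\alpha_{S_T}-\alpha$ has norm at most $Cr_T$. It is determined by $\mathcal D$, and its inner product with $\epsilon$ is at most $Cr_Tn^{-1/2}$ in mean. Since $r_Y\rho=\Lambda r_Y^2+r_Yr_T^2$, the claim follows. ∎

### A.5 Proof of Corollary 1

We have $E\psi^4\le C$. Assumption 1(b) bounds the conditional error variance from below, and $E[T\alpha^2]\ge(E[T\alpha])^2=1$. Hence $V\ge1/C$. Theorems 1 and 2 and the Berry–Esseen theorem give the bias statements, and uniform normality with $V$ in place of $\hat V$.

It remains to show that $\hat V-V=o_P(1)$ uniformly. Put $\Delta_m=X'\hat\beta-m$ and $\Delta_\alpha=\hat\alpha_S-\alpha$. The estimated influence function differs from $\psi$ by
$$(1-T\alpha)\Delta_m+T\Delta_\alpha\epsilon-(\hat\tau-\tau)-T\Delta_\alpha\Delta_m.$$
On $\mathcal G$ we have $|\hat\beta-\beta|+\|\Delta_m\|+\|\Delta_\alpha\|\le Cr_+$. By (D2), (D3) and $\max_iT_i|\epsilon_i|=O_P(\sqrt{\log n})$, the first two terms have empirical mean square $O_P(r_+^2\log n)=o_P(1)$. The third term is $o_P(1)$.

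For the last term, write $\|f\|_\infty$ for the maximum of $|f|$ over treated units. Always $\|f\|_\infty\le\sqrt n\|f\|$. If $f$ is linear in $C(s_Y+s_T)$ covariates, (D1) and (D2) improve this to $C\sqrt n\,r_+\|f\|$. In particular, the leverages of any such regression are at most $Cr_+^2$. Let $\chi=1$ in case (a) and $\chi=r_+$ in case (b).

If $s_T<s_Y$, then (A.10) gives $\|\Delta_\alpha\|_\infty\le C\sqrt n(\chi r_T+r_Y^2)$. Therefore
$$\|\Delta_\alpha\Delta_m\|\le C\sqrt n(\chi r_Yr_T+r_Y^3)\to0.$$

If $s_Y\le s_T$, write $\Delta_m=X'\hat\Sigma_S^{-1}\eta-M_Sm$ among the treated. Given $\mathcal D$, the leverage bound and a union bound over the units and the possible sets $S_Y$ give $\|X'\hat\Sigma_S^{-1}\eta\|_\infty=O_P(r_+\sqrt{s_Y\ell})$. So $\|\Delta_m\|_\infty=O_P(\sqrt n\chi r_Y)$, and
$$\|\Delta_\alpha\Delta_m\|=O_P(\sqrt n\chi r_Yr_T)=o_P(1).$$

In both cases $\hat V=E_n\psi^2+o_P(1)=V+o_P(1)$. ∎

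### A.6 Proof of Theorem 3

Let $S_0$ index the constant and the block $U$, and put $\rho=\lambda\sqrt s/4$. Then $m=X'\beta^0+\rho W$, where $\beta^0$ equals $9\lambda$ on the block $U$ and zero elsewhere.

*Step 1: $S_Y=S_0$ with probability $1-O(n^{-2})$.* Let $\tilde b$ be the lasso restricted to $S_0$, with residual $\tilde e$. For $j$ in the block $U$, let $b^j$ be the restricted lasso under the further constraint $b_j=9\lambda$, with residual $e^j$. Comparing objective values with that of $\beta^0$ shows that all these residuals have squared norm at most $\|\epsilon+\rho W\|^2+18s\lambda^2$. This is at most $4$ with probability $1-O(n^{-2})$.

The residual $e^j$ does not depend on the signs $(\zeta_{ij})_{i\le n}$. The residual $\tilde e$ is a function of $(T_i,W_i,U_i,\epsilon_i)_{i\le n}$. Given these variables, the $Z_{ij}$ are independent over $i$, with mean $W_i/\sqrt s$ by exchangeability. For large $\lambda_0$, Hoeffding's inequality and a union bound therefore give, with probability $1-O(n^{-2})$,
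$$|\langle U_j,e^j\rangle|\le\lambda/2,\qquad|\langle Z_j-W/\sqrt s,\tilde e\rangle|\le\lambda/2,\qquad|\langle X_k,\tilde e\rangle|\le\lambda/2,$$
for all $j$ and all the remaining sign covariates $X_k$. Assume also that $\mathcal E$ holds and $|\eta|_\infty\le\lambda/8$.

The restricted objective is strongly convex with modulus $1/4$, and it has a subgradient of norm at most $2\lambda$ at $b^j$. Hence $|\tilde b-b^j|\le8\lambda$. So $\tilde b_j\ge\lambda$ throughout the block $U$.

Lemma 1, applied to the covariates in $S_0$, gives $|\tilde b-\beta^0|\le Cr_Y$. By (D1), $\|W\|\le1$ and $|\langle X_{S_0},W\rangle|\le Cr_Y$. Therefore
$$s^{-1/2}|\langle W,\tilde e\rangle|\le|\eta|_\infty+\lambda/4+Cr_Y^2s^{-1/2}\le\lambda/2.$$
So $\tilde b$ satisfies the optimality conditions of the unrestricted problem. By uniqueness, $\hat b=\tilde b$.

*Step 2: least squares on $S_0$.* Define the centred averages
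$$\bar A=E_n[(1-2T)X_{S_0}],\qquad \bar B=E_n[TWX_{S_0}],$$
and let $\hat\Gamma=\hat\Sigma_{S_0S_0}$. Then $\hat\alpha_{S_0}=2+X_{S_0}'\hat\Gamma^{-1}\bar A$. For the fixed set $S_0$, (A.9) becomes
$$\mathrm{Rem}=\langle\hat\alpha_{S_0}-\alpha,\epsilon\rangle-\rho E_n[(1-2T)W]+\rho\,\bar A'\hat\Gamma^{-1}\bar B.$$

On $\mathcal E$, the first term has conditional mean zero and conditional variance $o(1/n)$.

Let $\nu=E(|W|\mid T=1)$. The second and fourth conditional moments of $W$ are $1$ and at most $3$, so $3^{-1/2}\le\nu\le1$. The second term has mean $-\rho\nu\delta$ and variance $o(1/n)$.

For the third term, $E|\bar A|^2+E|\bar B|^2\le Cs/n$ and $\|\hat\Gamma^{-1}-2I\|_{\rm op}\le Cr_Y$ on $\mathcal E$. Replacing $\hat\Gamma^{-1}$ by $2I$ thus costs $o(\rho s/n)$ in mean. Since $|X_{S_0}|^2=1+s+\frac s2\operatorname{sgn}W$,
$$2E[\bar A'\bar B]=-\frac2nE\big[TW|X_{S_0}|^2\big]=-\frac{s\nu}{2n}.$$
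Separating the diagonal and off-diagonal terms of the double sum gives $\operatorname{var}(\bar A'\bar B)\le C(s^2/n^3+s/n^2)=o(1/n)$.

Together with Step 1, this proves the stochastic expansion with
$$b_n=\rho\nu\Big(\delta+\frac s{2n}\Big)\asymp r_Y\Big(\delta+\frac{s_Y}n\Big).$$

For the bias, note that the estimator based on $S_0$ has a bounded second moment on $\mathcal E$. Truncation therefore changes its mean by $O(1/n)$. The exceptional events have probability $O(n^{-2})$. By $|\hat\tau|\le n$ and the Cauchy–Schwarz inequality, they change the expectations above by $O(1/n)$. This proves the bias formula. ∎
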